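\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\QED}{\par\noindent\textbf{Q.E.D.}\medskip}

\begin{document}

\title{A Universal Bound on Geodesic Distances between Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any two stable linear systems of McMillan degree at most $n$ are shown to be joined, through such systems, by a path whose $H_2$ length is at most four times their $H_2$ distance. The factor is independent of $n$, of the numbers of inputs and outputs and of the position of the poles. Except in the real scalar case, where the manifold of stable systems of degree $n$ is disconnected, it follows that the Riemannian distance of this manifold is within a factor four of the $H_2$ distance, and that its completion consists of the stable systems of degree at most $n$. No such bound holds inside the real multivariate ARMA(p,p)-irreducible class. For stationary and invertible ARMA processes of a given dimension and of degree at most $n$, the shortest Fisher length is shown to be comparable with the log-spectral distance, uniformly in $n$, provided that the canonical correlations between past and future of the two processes are bounded by a constant below $1$ (univariate case) or below $1/\sqrt2$ (multivariate case).

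\medskip\noindent MSC-class: 93B29; 93B30; 62M10; 47B35
\end{abstract}

\section{Introduction}

It has been known since the seventies that the linear systems of a common McMillan degree form a differentiable manifold \cite{BR}, \cite{CK}. Hanzon \cite{HZ} gave the stable ones the Riemannian metric inherited from the Hilbert space of Markov parameters, and this metric became the basis of coordinate-free identification \cite{PT}. Amari \cite{AM} developed the corresponding geometry of the Fisher information of time series. Farias Neto \cite{FN} expressed Hanzon's tensor as a contour integral, with a view to global properties such as geodesics. He observed that the formulas quickly become unmanageable as the dimensions grow. He also showed that, at the non-generic points of the ARMA(p,p)-irreducible class, the tangent vectors span a space of infinite dimension.

There are thus two distances between systems $f$ and $g$. The $H_2$ distance $\|f-g\|$ measures the error of a model and is easy to compute. The geodesic distance $d(f,g)$ measures how far a model has to travel to become the other one without increasing the bound on its degree, and is regarded as intractable beyond very small cases (see the survey \cite{AV}). Obviously $\|f-g\|\le d(f,g)$. In the other direction, one might expect no bound at all: the curvature blows up near pole-zero cancellations, the bounded sets are not compact, and two very close systems may have entirely different poles.

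It will be proved here that, for real or complex stable systems of degree at most $n$,
\[
\|f-g\|\le d(f,g)\le 4\,\|f-g\|,
\]
whatever the degree and the dimensions. Apart from the real scalar case, $d$ restricts to the Riemannian distance on the manifold of degree exactly $n$. No upper bound of this kind seems to have been known for $n\ge2$, even with a constant depending on $n$.

The closest earlier results concern constant matrices. For sets of matrices defined by rank conditions, path length and Euclidean distance are comparable \cite{KK}, \cite{KP}, a property called Lipschitz normal embedding. Those proofs do not carry over to systems, since their paths do not respect the Hankel structure. The paths used here are linear pencils of fractional representations, a device familiar in robust control \cite{VD}, and they are selected by a classical interpolation lemma \cite{BG}. What is new is an exact identity for the speed along these pencils (Theorem \ref{twin}). It shows that the distance between two systems can be halved at the cost of a path of twice that length.

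The bound is then extended to coloured inputs, with a factor depending on the input. It is shown to fail inside the real multivariate ARMA(p,p)-irreducible class, although it holds for its closure. Finally, it is transferred to the Fisher metric of ARMA processes. There the constant depends on the dimension and on a bound for the canonical correlations between past and future, which must be below $1$ for univariate series and below $1/\sqrt2$ for multivariate ones.

\section{Definitions}

Let $\F$ be $\mathbb R$ or $\mathbb C$. A system with $r$ inputs and $m$ outputs is given by its transfer function $H(z)=\sum_{i\ge0}H_iz^{-i}$, with $H_i\in\F^{m\times r}$. The term $H_0$, which is the identity in an ARMA model, will be kept fixed and omitted until Section \ref{stoch}. For a matrix function on the unit circle, let
\[
\|F\|^2=\frac1{2\pi}\int_0^{2\pi}\tr\,[F(e^{i\vartheta})F(e^{i\vartheta})^*]\,d\vartheta ,
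\]
and let $\|F\|_\infty$ be the supremum of its operator norm. For a system, $\|H\|$ is the $H_2$ norm.

The manifold of stable systems of McMillan degree $n\ge1$ will be denoted by $S_n$. It carries the metric induced by this norm, whose tensor is the one of \cite{HZ} and \cite{FN}. The set of stable systems of degree at most $n$ will be denoted by $\Sb_n$. By Kronecker's theorem, it consists of the square summable sequences whose Hankel matrix $[H_{i+j-1}]$ has all minors of order $n+1$ equal to zero. Hence $\Sb_n$ is closed, even in the weak topology. Since minimal realizations are generic, $S_n$ is dense in it.

\begin{definition}
For $f,g\in\Sb_n$, the geodesic distance $d(f,g)$ is the infimum of the lengths of the rectifiable paths from $f$ to $g$ in $\Sb_n$.
\end{definition}

It will be convenient to allow anticausal terms and discard them at the end. Let $\A$ be the class of rational matrices over $\F$ without poles in $|z|\le1$, and let
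\[
\M_n=\Sb_n+\A .
\]
Let $\Pi$ be the orthogonal projection which keeps the negative powers of $z$. It maps $\M_n$ onto $\Sb_n$ and does not increase lengths. Let $L^2_+$ be the space of square summable series in nonnegative powers of $z$ with coefficients in $\F^r$.

An $r\times r$ matrix $D\in\A$ is \emph{inner} if it is unitary on the circle. Its McMillan degree is then the number of zeros of $\det D$ in the disc. Two standard facts will be used (see \cite{BG}, \cite{PE}):

\medskip
1) If $F\in\M_n$, the kernel of the map $h\mapsto\Pi(Fh)$ on $L^2_+$ is $DL^2_+$, where $D$ is inner and has the same degree as $\Pi F$. So $F=ND^{-1}$ with $N\in\A$. The matrix $D$ will be called the inner denominator of $F$.

2) If $D\in\A$ and $\det D$ has no zeros on the circle and $k$ zeros in the disc, then $DL_+^2$ has codimension $k$. So $ND^{-1}\in\M_k$ for every $N\in\A$.

\begin{definition}
An arc is a curve $F_t=N_tD_t^{-1}$, $0\le t\le1$, where $N_t,D_t\in\A$ are affine in $t$, and $\det D_t$ has no zeros on the circle and at most $n$ zeros in the disc. A chain is a finite concatenation of arcs.
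\end{definition}

Thus chains lie in $\M_n$, and their projections are piecewise smooth paths in $\Sb_n$.

\section{A pencil through two systems}

Let $F=N_0D_0^{-1}$ and $G=N_1D_1^{-1}$, with inner denominators. The obvious attempt is to interpolate numerators and denominators linearly. It fails because $(1-t)D_0+tD_1$ may become singular on the circle at $t=1/2$. The remedy is to change first the representation of $F$, by a common right factor, so as to move $F$ away from the symmetric position in the pencil.

The following lemma supplies that factor. It is a case of tangential Nevanlinna--Pick interpolation \cite{BG}; the usual proof by extension of an isometry is recalled, since the degree and the real case matter here.

\begin{lemma}\label{pick}
Let $D_0,D_1$ be inner and $0<\rho<1$. There are $K\in\A$ and an inner $\Theta$, of degree at most that of $D_0$, such that
\[
\Theta=\rho D_1+D_0K .
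\]
\end{lemma}

\pf Let $\mathcal K$ be the orthogonal complement of $D_0L^2_+$ in $L^2_+$. Its dimension is the degree of $D_0$, and it is invariant under the backward shift $\sigma h=(h-h_0)/z$, where $h_k$ denotes the coefficient of $z^k$. The operator $Jh=(1-\Pi)(\rho D_1^*h)$ on $L^2_+$ commutes with $\sigma$ and has norm at most $\rho$. So $[h]^2=\|h\|^2-\|Jh\|^2$ defines a Euclidean norm on $\mathcal K$, and
\[
[\sigma h]^2+|h_0|^2=[h]^2+|(Jh)_0|^2 .
\]
The map $(\sigma h,h_0)\mapsto(h,(Jh)_0)$ is therefore isometric, and it extends to a unitary operator $\left[\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right]$ on $\mathcal K\oplus\F^r$. Applying it to $\sigma^kh$ gives
\[
\sigma^kh=a\,\sigma^{k+1}h+b\,h_k,\qquad (Jh)_k=c\,\sigma^{k+1}h+e\,h_k .
\]
Since $a$ is a contraction and $\sigma^kh\to0$, iteration yields
\[
(Jh)_k=e\,h_k+\sum_{j\ge0}c\,a^jb\,h_{k+1+j}.
\]
This says that $Jh=(1-\Pi)(\Theta^*h)$ on $\mathcal K$, where $\Theta(z)=e^*+zb^*(I-za^*)^{-1}c^*$. Having a unitary realization with state space $\mathcal K$, the matrix $\Theta$ is inner of degree at most $\dim\mathcal K$. Finally, $(\Theta-\rho D_1)L^2_+$ is orthogonal to $\mathcal K$, hence contained in $D_0L_+^2$. So $K=D_0^{-1}(\Theta-\rho D_1)\in\A$.
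\QED

The pencil built with this factor has two branches, one through each given system. The next theorem says that they move with equal speeds, that this speed is also the distance between them, and that the integral of its square is known exactly.

\begin{theorem}\label{twin}
Let $F,G\in\M_n$ and $\alpha>0$. There are reparametrized arcs $X(s)$ and $Y(s)$, $0\le s\le\alpha$, with $X(\alpha)=F$ and $Y(0)=G$, such that
\begin{equation}\label{speed}
\|X'(s)\|=\|Y'(s)\|=\|X(s)-Y(s)\|=:q(s)
\end{equation}
and
\begin{equation}\label{energy}
\int_0^\alpha q(s)^2\,ds=\tanh\alpha\;\|F-G\|^2 .
\end{equation}
\end{theorem}

\pf Take $\rho=\tanh\alpha$ in Lemma \ref{pick}. Put $\Delta=F-G$ and $V=\Theta D_1^{-1}$, which is unitary on the circle. For real $\zeta\ne\pm1$, define
\[
F_\zeta=\big(N_0K+(\rho-\zeta)N_1\big)(\Theta-\zeta D_1)^{-1}.
\]
The denominator equals $(V-\zeta I)D_1$, so it is invertible on the circle. By the argument principle, its determinant has in the disc as many zeros as $\det\Theta$ when $|\zeta|<1$, and as many as $\det D_1$ when $|\zeta|>1$. Both numbers are at most $n$. So $F_\zeta$ describes an arc for $0\le\zeta\le\rho$. After dividing numerator and denominator by $-\zeta$, it is seen to describe another one for $0\le1/\zeta\le\rho$.

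The numerator equals $G(\Theta-\zeta D_1)+\Delta(\Theta-\rho D_1)$. Hence
\[
F_\zeta=G+\Delta(V-\rho I)(V-\zeta I)^{-1},
\]
and in particular $F_\rho=F$ and $F_\infty=G$. Let $X(s)=F_{\tanh s}$ and $Y(s)=F_{\coth s}$, and write
\[
P=V\cosh s-I\sinh s,\qquad Q=V\sinh s-I\cosh s .
\]
Direct computation gives
\begin{gather*}
X'=\Delta(V-\rho I)P^{-2},\qquad Y'=-\Delta(V-\rho I)Q^{-2},\\
X-Y=-\Delta(V-\rho I)P^{-1}Q^{-1}.
\end{gather*}

All the factors to the right of $\Delta$ are functions of the unitary matrix $V$. By the spectral theorem, there is a measure $\nu$ on the unit circle, of total mass $\|\Delta\|^2$, such that $\|\Delta\varphi(V)\|^2=\int|\varphi|^2d\nu$ for every continuous scalar function $\varphi$. For $|v|=1$,
\[
|v\cosh s-\sinh s|^2=|v\sinh s-\cosh s|^2=\cosh2s-\operatorname{Re}v\,\sinh2s=:j_s(v).
\]
This proves (\ref{speed}), with $q(s)^2=\int|v-\rho|^2j_s(v)^{-2}d\nu(v)$.

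Now, $j_s^{-2}$ is the derivative with respect to $s$ of $\sinh2s/(2j_s)$, and $|v-\rho|^2=j_\alpha(v)/\cosh^2\alpha$. Therefore
\[
\int_0^\alpha\frac{|v-\rho|^2}{j_s(v)^2}\,ds=\frac{\sinh2\alpha}{2\cosh^2\alpha}=\tanh\alpha ,
\]
independently of $v$. Integration with respect to $\nu$ gives (\ref{energy}).
\QED

Repeated use of this theorem will bring the two systems to a common limit, which may have a lower degree. A local statement is needed to finish the path in a finite number of arcs.

\begin{lemma}\label{close}
Fix $f_*\in\Sb_n$. Every $f\in\Sb_n$ sufficiently close to $f_*$ is joined to it by an arc of length at most $(1+o(1))\|f-f_*\|$, where $o(1)\to0$ as $\|f-f_*\|\to0$.
\end{lemma}

\pf Let $f=ND^{-1}$ and $f_*=N_*D_*^{-1}$, with inner denominators. The maps $h\mapsto\Pi(f_*h)$ and $h\mapsto\Pi(D_*^{-1}h)$ have the same kernel $D_*L^2_+$, of finite codimension, and take rational values without poles on the circle. So the supremum norm of the second is bounded by a constant times the norm of the first. Apply this to the columns of $D$. Since $\Pi(f_*D)=\Pi((f_*-f)D)$, it follows that
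\[
\eta:=\|\Pi(D_*^{-1}D)\|_\infty\le c\,\|f-f_*\|,
\]
with $c$ depending only on $f_*$.

Let $K=(1-\Pi)(D_*^{-1}D)\in\A$ and $Q=D_*KD^{-1}$. Then $\|Q-I\|_\infty=\eta$. If $\eta<1$, the argument principle shows that
\[
\big((1-t)N+tN_*K\big)\big((1-t)D+tD_*K\big)^{-1}
\]
is an arc from $f$ to $f_*$. Its derivative is $(f_*-f)Q((1-t)I+tQ)^{-2}$, whose norm is at most $(1+\eta)(1-\eta)^{-2}\|f-f_*\|$.
\QED

\section{Riemannian Distance}

\subsection{Paths of degree at most $n$}

\begin{theorem}\label{main}
Any $F,G\in\M_n$ are joined by a chain of length at most $4\|F-G\|$. Consequently, for all $m$, $r$, $n$ and all $f,g\in\Sb_n$,
\[
\|f-g\|\le d(f,g)\le4\,\|f-g\| .
\]
The infimum which defines $d(f,g)$ is attained.
\end{theorem}

\pf Let $\varepsilon=\|F-G\|>0$. Use Theorem \ref{twin} with $\alpha=4$, and put $\beta=\sqrt{\tanh4}<1$. By (\ref{energy}), there is $s_0\in[0,4]$ with $q(s_0)\le\beta\varepsilon/2$. Move $F$ along $X$ to $F_1=X(s_0)$, and $G$ along $Y$ to $G_1=Y(s_0)$. By (\ref{speed}) and the Cauchy--Schwarz inequality, the two arcs have total length
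\[
\int_0^4q(s)\,ds\le2\beta\varepsilon,\qquad\text{while}\qquad\|F_1-G_1\|\le\beta\varepsilon/2 .
\]
Repeat with $(F_1,G_1)$, and so on. The sum of all the lengths is at most $2\beta\varepsilon/(1-\beta/2)$, which is strictly less than $4\varepsilon$. The sequences $F_j$ and $G_j$ converge to a common limit, whose projection $f_*$ belongs to the closed set $\Sb_n$.

Write $F_j=\Pi F_j+A_j$ and $G_j=\Pi G_j+B_j$. Adding a fixed element of $\A$ to an arc gives an arc. So, for large $j$, Lemma \ref{close} provides arcs from $F_j$ to $f_*+A_j$ and from $f_*+B_j$ to $G_j$. The segment from $f_*+A_j$ to $f_*+B_j$ is also an arc. The lengths of these three arcs tend to zero. Stopping at a large $j$ and inserting them gives the required chain, and applying $\Pi$ gives the inequality for $d$.

For the last claim, parametrize a minimizing sequence of paths with constant speed on $[0,1]$. They are uniformly Lipschitz, so a subsequence converges weakly at every $t$. The limit lies in $\Sb_n$, which is weakly closed, and has Lipschitz constant at most $d(f,g)$.
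\QED

\begin{example}
The real scalar ARMA(1,1) systems.
\end{example}

Let $H(z)=(z+b)/(z+a)$, with $|a|<1$ and $b$ arbitrary, and put $x=(b-a)/\sqrt{1-a^2}$ and $\tau=\operatorname{artanh}a$. Omitting the term $H_0=1$, two such systems have inner product $x_0x_1/\cosh(\tau_0-\tau_1)$. So the tensor computed in \cite{HZ} and \cite{FN} is the flat one, $dx^2+x^2d\tau^2$, with an angle $\tau$ ranging over the whole line.

If $x_0=x_1=1$ and $\tau_1-\tau_0=\pi$, a shortest path goes through the vertex $x=0$. Then $d=2$, while the $H_2$ distance is $(2-2/\cosh\pi)^{1/2}$. The ratio exceeds $1.47$, so the best universal constant in Theorem \ref{main} lies between $1.47$ and $4$.

\subsection{The manifold and its completion}

The paths above may pass through systems of lower degree. For real scalar systems this cannot always be avoided, because $S_n$ has $n+1$ connected components \cite{BR}. That is the only exception.

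\begin{lemma}\label{regular}
Suppose that $\F=\mathbb C$ or $\max(m,r)\ge2$. The projection of any chain is, after inserting pauses, a limit of piecewise smooth paths in $S_n$. The transfer functions and their derivatives with respect to $t$ converge uniformly in $t$ and in $|z|\ge1$.
\end{lemma}

\pf Consider one arc. Multiplying $N_t$ and $D_t$ on the right by the diagonal matrix with entries $z^k,1,\dots,1$, one may assume that $\det D_t$ has exactly $n$ zeros in the disc. The spaces $L^2_+/D_tL^2_+$ then form a smooth vector bundle of rank $n$ over $[0,1]$. Choose a smooth frame. Let $A_t$ be multiplication by $z$, let $B_t$ send a constant vector to its class, and let $C_t$ send the class of $h$ to the coefficient of $z^{-1}$ in $F_th$. The eigenvalues of $A_t$ are zeros of $\det D_t$ in the disc. So this is a smooth family of stable realizations of $\Pi F_t$, of size $n$.

At the junction of two arcs there are two realizations of one system. Put each in Kalman's form \cite{KT}, and scale to zero all blocks except those of the minimal part. This preserves stability and the transfer function, and leads to two similar realizations. Changing the state basis in all the subsequent arcs accordingly, one obtains a single piecewise smooth path of stable triples.

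The non-minimal triples form a semialgebraic set of real codimension at least $\min(m,r)$ if $\F=\mathbb R$, and at least $2$ if $\F=\mathbb C$. When this codimension is at least $2$, almost every translate of the path avoids the set. Letting the translation tend to zero proves the lemma in these cases.

There remains, up to transposition, the real case with $r=1$ and $m\ge2$. Replace each triple by the pair formed by $a(z)=\det(zI-A)$ and the column of polynomials $a(z)C(zI-A)^{-1}B$. The pairs representing one system are joined by contracting the roots of the common factor to zero. The pairs having a common root form a set of codimension at least $m$. So the same argument applies.
\QED

\begin{theorem}\label{manifold}
Suppose that $\F=\mathbb C$ or $\max(m,r)\ge2$. Then the Riemannian distance of $S_n$ is the restriction of $d$, and so lies between one and four times the $H_2$ distance. The metric completion of $S_n$ is $(\Sb_n,d)$.
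\end{theorem}

\pf Let $\delta$ be the Riemannian distance. Theorem \ref{main} and Lemma \ref{regular} give $d(f,g)\le\delta(f,g)\le4\|f-g\|$ on $S_n$. So $\delta$ extends by continuity to $\Sb_n$, with the same inequalities, and this is the completion.

By Lemma \ref{regular} again, the extension is bounded by the length of any chain joining the two points. Lemma \ref{close} then gives $\delta(f,f_*)\le(1+o(1))\|f-f_*\|$ at every point $f_*$, regular or not. Let $\gamma$ be a rectifiable path in $\Sb_n$, parametrized by length. The function $t\mapsto\delta(\gamma(0),\gamma(t))$ is Lipschitz, and its derivative is at most $1$ wherever it exists. Hence $\delta\le d$.
\QED

\begin{remark}
For real systems with white input and white Gaussian output noise, both of unit covariance, the metric tensor is the Fisher information per sample. The squared norm of the Riemannian gradient of a smooth function $\varphi$ on $S_n$ is then its Cram\'er--Rao bound. Under the hypothesis of Theorem \ref{manifold}, if this bound is everywhere at most $L^2$, then
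\[
|\varphi(\hat f)-\varphi(f)|\le4L\,\|\hat f-f\|
\]
for every estimate $\hat f\in S_n$, however close either system is to a cancellation.
\end{remark}

\subsection{Coloured inputs}

If the input is a stationary process with spectral density $\Phi$, the output error is measured by $\|F\|_\Phi=\|F\Phi^{1/2}\|$. Let $d_\Phi$ be the corresponding geodesic distance in $\Sb_n$. Let $\kappa(\Phi)$ be the largest canonical correlation between the past and the future of the process, that is, the cosine of the angle between the spans of its values for $t<0$ and for $t\ge0$.

\begin{theorem}
If $\Phi$ and $\Phi^{-1}$ are bounded, then $\kappa(\Phi)<1$ and, for all $f,g\in\Sb_n$,
\[
\|f-g\|_\Phi\le d_\Phi(f,g)\le\frac{4}{\sqrt{1-\kappa(\Phi)^2}}\;\|f-g\|_\Phi .
\]
\end{theorem}

\pf After transposing the systems, the norm is $\|\Omega F\|$, with $\Omega=(\Phi^T)^{1/2}$. In the proof of Theorem \ref{twin}, all multipliers act on the right of $\Delta$. So that theorem holds for the new norm, with $\nu$ defined by $\Omega\Delta$. The two norms are equivalent, so the three closing arcs still have lengths tending to zero. One obtains a chain of weighted length at most $4\|f-g\|_\Phi$.

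The projection $\Pi$ is now oblique, and it is bounded because the norms are equivalent. The cosine of the angle between its range and its kernel is $\kappa(\Phi)$. Hence $\kappa(\Phi)<1$, and the norm of $\Pi$ is $(1-\kappa(\Phi)^2)^{-1/2}$.
\QED

\section{The ARMA(p,p)-irreducible class}

Let $m=r$. The ARMA(p,p)-irreducible class of \cite{FN} consists of the systems whose largest Kronecker index is $p$; only the stable ones are considered here. It is contained in $\Sb_{mp}$. A system of degree $mp$ belongs to it exactly when the first $mp$ rows of its Hankel matrix are independent, which is the generic case. So the closure of the class is $\Sb_{mp}$, and Theorem \ref{main} applies to this closure. It does not apply to the class itself, and the obstruction comes from regular systems that the class omits.

\begin{theorem}
Let $\F=\mathbb R$, $m=r\ge2$ and $p\ge1$. There are pairs of ARMA(p,p)-irreducible systems whose $H_2$ distance tends to zero, while the lengths of all paths joining them inside the class are bounded below by a positive constant.
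\end{theorem}

\pf Put $n=mp$ and $(n_1,\dots,n_m)=(p+1,p-1,p,\dots,p)$. Choose a nilpotent $n\times n$ matrix $A$ and rows $c_1,\dots,c_m$ such that the $c_iA^j$, $0\le j<n_i$, form a basis and $c_iA^{n_i}=0$. As $A$ has at most $m$ Jordan blocks, there is an $n\times m$ matrix $B$ with $(A,B)$ reachable. Let $f_\tau$ be realized by $A$, $B$ and the rows $c_1,\ c_2+\tau c_1A,\ c_3,\dots,c_m$. Then $f_0$ has degree $n$, and $\|f_\tau-f_{-\tau}\|\to0$ as $\tau\to0$.

Select $n$ independent columns of the Hankel matrix of $f_0$. For any system, let $\chi$ be the minor formed by these columns and the first $n$ rows; it is a continuous function of the system. In a small ball around $f_0$, the selected columns remain independent. So a system of $\Sb_n$ lying in this ball has degree $n$, and belongs to the class if and only if $\chi\ne0$.

Subtracting rows of the first output from those of the second shows that the first $n$ rows of the observability matrix of $f_\tau$ are equivalent to the basis above, with $c_1A^p$ multiplied by $\tau$. Hence $\chi(f_\tau)$ is a nonzero constant times $\tau$. For small $\tau\ne0$, the systems $f_\tau$ and $f_{-\tau}$ are in the class, and any path joining them inside it must leave the ball.
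\QED

\section{Stochastic case}\label{stoch}

Let $\F=\mathbb R$, and let $\mathcal T_n$ be the set of spectral densities $T=WW^*$, where $W$ is an $m\times m$ rational matrix of degree at most $n$ such that $W$ and $W^{-1}$ have no poles in $|z|\ge1$, infinity included. These are the spectra of the stationary and invertible ARMA processes of degree at most $n$.

The Fisher speed of a path is $2^{-1/2}\|T^{-1/2}\dot TT^{-1/2}\|$. Let $d_{\rm Fi}$ be the infimum of the lengths of the piecewise smooth paths in $\mathcal T_n$. Without the restriction on the degree, the shortest path is the geodesic of positive matrices at each frequency,
\begin{equation}\label{geo}
T_s=T_0^{1/2}\big(T_0^{-1/2}T_1T_0^{-1/2}\big)^sT_0^{1/2},
\end{equation}
and its length is the log-spectral distance
\[
\lambda(T_0,T_1)=2^{-1/2}\,\big\|\log\big(T_0^{-1/2}T_1T_0^{-1/2}\big)\big\| .
\]
Thus $\lambda\le d_{\rm Fi}$. The following classical results will be used for the opposite inequality.

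\medskip
1) \emph{Canonical factorization} \cite{CG}. Suppose that a matrix function $Z$ has an absolutely convergent Fourier series and either is positive definite or satisfies $\|Z-I\|_\infty<1$. Then it is the product, in either order, of two factors which, together with their inverses, are absolutely convergent series, one in nonnegative and the other in nonpositive powers of $z$. They are unique up to a constant matrix, and they are rational if $Z$ is. In the positive case they can be taken adjoint to each other. Once normalized, they depend smoothly on parameters.

2) \emph{The phase function} \cite{JB}, \cite{PE}. Write $T=WW^*=\widetilde W\widetilde W^*$, with $\widetilde W^{\pm1}\in\A$. Then $U=\widetilde W^{-1}W$ is unitary, belongs to $\M_n$, and its determinant has winding number zero. The Hankel matrix of $\Pi U$ is the covariance between the normalized backward innovations of the future and the normalized forward innovations of the past. By Nehari's theorem, $\kappa(T)$ is therefore the distance, in $\|\cdot\|_\infty$, from $U$ to the matrix polynomials.

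\medskip
The plan is to join the phase functions by Theorem \ref{main} and to factor the result. For this the chain has to be uniformly bounded, which is arranged by an analytic cut-off of the kind used by Havin and by Bourgain \cite{BO}.

\begin{lemma}\label{cut}
For each $\eta>0$ there is a constant $C_\eta$ with the following property. For every continuous function $\mu\ge0$ on the circle with $\mu(\bar z)=\mu(z)$, there is a real polynomial $\omega$ such that, on the circle,
\[
|\omega|+|1-\omega|\le1+\eta,\qquad|\omega|\,\mu\le\eta,\qquad\|1-\omega\|\le C_\eta\|\mu\| .
\]
\end{lemma}

\pf If $\mu=0$, take $\omega=1$. Otherwise, take an ellipse with major axis $[0,1]$, so thin that $|w|+|1-w|\le1+\eta/2$ inside it. Let $\psi$ map the right half-plane conformally onto its interior, with $\psi$ real on the real axis, $\psi(0)=1$ and $\psi(\infty)=0$. Since the boundary is analytic, there is $c$ such that $|1-\psi(w)|\le c|w|$ and $|\psi(w)|\le c/|w|$.

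Choose a real polynomial $h$ with $\mu<\operatorname{Re}h\le\mu+\|\mu\|$ on the circle. Then $\|h\|\le\sqrt2\,\|\operatorname{Re}h\|\le3\|\mu\|$. The function $\omega_0=\psi(2ch/\eta)$ is analytic on the closed disc and takes values in the ellipse. It satisfies $|\omega_0|\mu\le\eta/2$ and $\|1-\omega_0\|\le6c^2\|\mu\|/\eta$. A Taylor polynomial of $\omega_0$ of high order has the required properties, with $C_\eta=7c^2/\eta$.
\QED

\begin{theorem}\label{fisher}
Let $\kappa<1$ if $m=1$, and $\kappa<1/\sqrt2$ if $m\ge2$. There is a constant $C$, depending only on $\kappa$, such that for every $n$ and all $T_0,T_1\in\mathcal T_n$ with $\kappa(T_0)\le\kappa$ and $\kappa(T_1)\le\kappa$,
\[
\lambda(T_0,T_1)\le d_{\rm Fi}(T_0,T_1)\le C\sqrt m\;\lambda(T_0,T_1).
\]
\end{theorem}

\pf Write $\lambda=\lambda(T_0,T_1)$. Fix $k_1>\kappa$ and $\eta>0$ such that $k_2=(1+\eta)k_1+\eta$ is still below $1$, or below $1/\sqrt2$, according to the case. The following fact about matrices will be used twice:
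\begin{equation}\label{inv}
\|Z-I\|_\infty\le k<1\quad\Longrightarrow\quad\|(1-k^2)Z^{-1}-I\|_\infty\le k .
\end{equation}
Indeed, with $Q=I-Z$, one has $(1-k^2)Z^{-1}-I=(Q-k^2I)Z^{-1}$ and
\[
|(Q-k^2I)x|^2-k^2|Zx|^2=(1-k^2)(|Qx|^2-k^2|x|^2)\le0 .
\]

\emph{1) The phase functions are close.} Factor the path (\ref{geo}) as $T_s=W_sW_s^*=\widetilde W_s\widetilde W_s^*$. The factors may be multiplied on the right by orthogonal matrices depending on $s$. Choose these so that $E=W_s^{-1}\partial_sW_s$ and $\widetilde E=\widetilde W_s^{-1}\partial_s\widetilde W_s$ have symmetric constant terms. Since $E+E^*=W_s^{-1}(\partial_sT_s)W_s^{-*}$ and $E$ is one-sided,
\[
2\|E\|^2\le\|E+E^*\|^2=2\lambda^2 ,
\]
and likewise for $\widetilde E$. The derivative of $U_s=\widetilde W_s^{-1}W_s$ is $U_sE-\widetilde EU_s$. Hence
\begin{equation}\label{near}
\|U_1-U_0\|\le2\lambda,\qquad\|W_s(\infty)^{-1}\partial_sW_s(\infty)\|\le\lambda .
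\end{equation}

\emph{2) A bounded chain.} For $i=0,1$, choose a real polynomial matrix $P_i$ with $\|U_i-P_i\|_\infty\le k_1$. By the argument principle, $P_i^{-1}\in\A$. Put $K_i=(1-k_1^2)P_i^{-1}$ and $R_i=K_iU_i-I$. Applying (\ref{inv}) to $U_i^*P_i$ gives $\|R_i\|_\infty\le k_1$, and so $\|K_i\|_\infty\le2$.

By Theorem \ref{main} and (\ref{near}), there is a chain $F_t$ from $U_0$ to $U_1$ of length at most $8\lambda$. Let $\mu(z)$ be the maximum over $t$ of the operator norm of $K_0(F_t-U_0)$ at $z$. Minkowski's inequality gives $\|\mu\|\le16\lambda$. Take $\omega$ from Lemma \ref{cut}, and let $R$ run successively through
\[
(1-t+t\omega)R_0,\qquad\omega(K_0F_t-I),\qquad\omega(K_0U_1-I)+t(1-\omega)R_1 ,
\]
with $0\le t\le1$ in each part.

Then $Z=I+R$ describes a chain in $\M_n$: the denominators in the three parts are those of $U_0$, of $F_t$ and of $U_1$. Throughout,
\[
\|R\|_\infty\le(1+\eta)k_1+\eta=k_2 .
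\]
The length of the chain is at most $2\sqrt m\,\|1-\omega\|+16(1+\eta)\lambda$, hence at most a constant times $\sqrt m\,\lambda$. It starts at $K_0U_0$ and ends at $K_2U_1$, where $K_2=\omega K_0+(1-\omega)K_1$. By the argument principle, $K_2^{-1}\in\A$.

\emph{3) Return to spectral densities.} Along this chain, factor $Z=LW$, with $L^{\pm1}\in\A$, with $W^{\pm1}$ free of poles in $|z|\ge1$, and with $W(\infty)=W_0(\infty)$. Since $W=L^{-1}Z\in\M_n$, the density $WW^*$ belongs to $\mathcal T_n$. By uniqueness, $W$ starts at $W_0$ and ends at $W_0(\infty)W_1(\infty)^{-1}W_1$. Add a last part in which $Z$ is fixed and $W=W_s(\infty)W_1(\infty)^{-1}W_1$, for $0\le s\le1$. This completes a path from $T_0$ to $T_1$ in $\mathcal T_n$.

Write $W^{-1}\dot W=E_0+E_-$, with $E_0$ constant and $E_-=\Pi(W^{-1}\dot W)$. The Fisher speed is at most $\sqrt2\,\|E_0+E_-\|$. Differentiating $Z=LW$ gives
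\begin{equation}\label{lin}
\dot ZZ^{-1}=\dot LL^{-1}+ZE_0Z^{-1}+ZE_-Z^{-1},
\end{equation}
and $\dot LL^{-1}\in\A$ is orthogonal to $E_-$. It is claimed that
\begin{equation}\label{coer}
\operatorname{Re}\langle ZE_-Z^{-1},E_-\rangle\ge c\,\|E_-\|^2,
\end{equation}
with $c>0$ depending only on $k_2$.

For $m=1$ this holds with $c=1$. For $m\ge2$, write $ZE_-=E_-+u$ and $(1-k_2^2)E_-Z^{-*}=E_-+v$. Both $\|u\|$ and $\|v\|$ are at most $k_2\|E_-\|$, the latter by (\ref{inv}). So $1-k_2^2$ times the left member of (\ref{coer}) equals
\begin{align*}
\operatorname{Re}\langle E_-+u,E_-+v\rangle
&=\tfrac12\big(\|E_-+u+v\|^2+\|E_-\|^2-\|u\|^2-\|v\|^2\big)\\
&\ge\big(\tfrac12-k_2^2\big)\|E_-\|^2 ,
\end{align*}
which proves the claim.

Taking the inner product of (\ref{lin}) with $E_-$ now gives
\[
c\,\|E_-\|\le\frac{\|\dot Z\|+2\|E_0\|}{1-k_2}.
\]
The integral of $\|\dot Z\|$ was bounded in step 2. The term $E_0$ vanishes except in the last part, where its norm is at most $\lambda$ by (\ref{near}). The bound on the Fisher length follows.
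\QED

\begin{remark}
For $m=1$, the path can be kept within ARMA(p,q) for any orders $p$ and $q$, if its ends are of that type. If $q\ge p$, then $z^{q-p}U_i\in\M_p$. Apply Theorem \ref{main} to these two functions and divide the chain by $z^{q-p}$. Then $z^{q-p}W\in\M_p$ along the whole path, which is the ARMA(p,q) condition. If $p>q$, replace $T$ by $1/T$. This preserves Fisher lengths and replaces $U$ by $\overline U$, and the inequality $\|K_iU_i-1\|_\infty\le k_1$, valid for every $k_1\in(\kappa,1)$, shows that the bound $\kappa$ is preserved too.
\end{remark}

\section{Conclusions}

The geodesic equations of the manifold of stable systems are out of reach in all but the smallest cases, but the distance that they define is known, within a factor four, from a single $H_2$ norm (in the real scalar case, provided that lower degrees are allowed along the way). Neither the cancellations nor the poles near the unit circle force long detours. The proof is constructive: each step solves one interpolation problem and one scalar minimization, and at least halves the remaining distance.

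The comparison between state space and ARMA classes made in \cite{FN} also acquires a metric meaning. The systems of degree at most $n$ form a complete geodesic space, with a distortion bounded independently of $n$. The real multivariate ARMA(p,p)-irreducible class is dense in one of these spaces, yet its own distortion is infinite.

Some questions are not settled here. The best constant is only known to lie between $1.47$ and $4$. It is not known whether the restrictions on the canonical correlations in Theorem \ref{fisher} are necessary. The paths of Theorem \ref{main} preserve stability, but not necessarily minimum phase or positivity, so the two covariance tensors of \cite{FN} are not covered. Finally, the results assert the existence of short paths, and say nothing about the length of the paths followed by gradient algorithms.

\begin{thebibliography}{99}

\bibitem[AM]{AM} Amari, S. \textbf{Differential geometry of a parametric family of invertible linear systems: Riemannian metric, dual affine connections, and divergence}. Math. Systems Theory, vol. 20, pp. 53--82. 1987.

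\bibitem[AV]{AV} Afsari, B. and Vidal, R. \textbf{Distances on spaces of high-dimensional linear stochastic processes: a survey}. In Geometric Theory of Information. Springer. 2014.

\bibitem[BG]{BG} Ball, J.A., Gohberg, I. and Rodman, L. \textbf{Interpolation of Rational Matrix Functions}. Birkh\"auser. 1990.

\bibitem[BO]{BO} Bourgain, J. \textbf{New Banach space properties of the disc algebra and $H^\infty$}. Acta Math., vol. 152, pp. 1--48. 1984.

\bibitem[BR]{BR} Brockett, R.W. \textbf{Some geometric questions in the theory of linear systems}. IEEE Trans. Autom. Control, vol. 21, pp. 449--455. 1976.

\bibitem[CG]{CG} Clancey, K. and Gohberg, I. \textbf{Factorization of Matrix Functions and Singular Integral Operators}. Birkh\"auser. 1981.

\bibitem[CK]{CK} Clark, J.M.C. \textbf{The consistent selection of local coordinates in linear system identification}. Joint Automatic Control Conference, Purdue University, pp. 576--580. 1976.

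\bibitem[FN]{FN} Farias Neto, J.J. de. \textbf{Some results on algebraic and geometric characterization of linear systems models for time series analysis}. arXiv:math/0403466. 2004.

\bibitem[HZ]{HZ} Hanzon, B. \textbf{Identifiability, recursive identification and spaces of linear dynamical systems}. Ph.D. thesis, Erasmus University, Rotterdam. 1986.

\bibitem[JB]{JB} Jewell, N.P. and Bloomfield, P. \textbf{Canonical correlations of past and future for time series: definitions and theory}. Ann. Statist., vol. 11, pp. 837--847. 1983.

\bibitem[KK]{KK} Katz, K.U., Katz, M.G., Kerner, D. and Liokumovich, Y. \textbf{Determinantal variety and normal embedding}. J. Topol. Anal., vol. 10, pp. 27--34. 2018.

\bibitem[KP]{KP} Kerner, D., Pedersen, H.M. and Ruas, M.A.S. \textbf{Lipschitz normal embeddings in the space of matrices}. Math. Z., vol. 290, pp. 485--507. 2018.

\bibitem[KT]{KT} Kailath, T. \textbf{Linear Systems}. Prentice Hall. 1980.

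\bibitem[PE]{PE} Peller, V.V. \textbf{Hankel Operators and Their Applications}. Springer. 2003.

\bibitem[PT]{PT} Peeters, R. \textbf{System identification based on Riemannian geometry: theory and algorithms}. Ph.D. thesis, Free University of Amsterdam. 1994.

\bibitem[VD]{VD} Vidyasagar, M. \textbf{Control System Synthesis: A Factorization Approach}. MIT Press. 1985.

\end{thebibliography}
\end{document}
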